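\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\one}{\mathbf 1}

\title{Sharp bounds for scaling vectors in matrix balancing under total support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large point-set matching problems can be solved by balancing a kernel matrix on a sparse support. Total support guarantees that scaling vectors $r,s$ exist. We determine how extreme they can be. If the positive entries of an $n\times n$ matrix with total support lie in $[1/\kappa,1]$, then on its support
\[
r_is_j\ge\bigl(1+\kappa+\sqrt{\kappa^2+4\kappa}\bigr)^{-(n-1)/2},
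\]
and equality is attained for every $\kappa\ge1$ and every odd $n$. Earlier bounds have the form $(n\kappa)^{-O(n)}$. In particular, every positive entry of a balanced zero-one matrix is at least $(2+\sqrt5)^{-(n-1)/2}$. We also show that the dual vector on the entropic central path is Lipschitz in the regularization parameter with constant $n-1$, whatever the cost. This constant is optimal within a factor $1.45$.
\end{abstract}

\section{Introduction}

Point-set registration looks for a correspondence between two unlabeled sets of $n$ points. When the deformation has small curl, optimal transport recovers this correspondence~\cite{CLC}. With an entropy term of weight $1/t$, the transport problem for a cost matrix $c$ becomes a matrix balancing problem: rescale the rows and columns of the kernel $(e^{-tc_{ij}})$ so that it is doubly stochastic~\cite{Cuturi}. The logarithms of the scaling factors, divided by $t$, form the dual vector.

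For large $n$, the kernel is truncated to a sparse support and $t$ is increased gradually~\cite{Schmitzer}. The truncated kernel can be balanced exactly when it has total support~\cite{SK}. Wijesinghe and Chen~\cite{WC} built this condition into an interior point method, SNNE-sparse. Their error estimate depends on the norm of the dual vector, which they bound using total support. They also observed numerically that large scaling vectors accompany slow convergence, and that the dual vectors for different $t$ are close enough to serve as warm starts.

Upper estimates for scaling vectors are a standard ingredient of complexity analysis. They enter the ellipsoid method of Kalantari and Khachiyan~\cite{KK}, the analysis of the Sinkhorn iteration~\cite{KLRS}, and fast second-order methods~\cite{ALOW,CMTV}. Suppose that the positive entries lie in $[\delta,1]$. For a positive matrix, the scaling factors are polynomial in $n/\delta$, whereas zero entries can force exponential growth~\cite{KK}. The general estimate recorded in \cite[Lemma 3.2]{ALOW} bounds the logarithms of the column factors by $(n+\frac12)\log(n/\delta)$. Similarly, \cite[Prop.~3.7]{WC} gives the uniform lower bound $\delta^{n-1}n^{-n}/e$ for the product of a row factor and a column factor on the support. For the change of the dual vector between $t$ and $t'>t$, Schmitzer's stability theorem \cite[Section 4]{Schmitzer} gives $O(t^{-1}n\log n)$ in the assignment case. To our knowledge, the true worst case has not been identified in either setting.

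\subsection{Contributions}

The main question of this paper is the following. Among all matrices with total support and positive entries in $[\delta,1]$, which one has the most extreme scaling, and how extreme is it?

First, Theorem~\ref{main} gives the smallest possible product of a row factor and a column factor. The answer is exact for odd $n$ and correct within a factor $\sqrt2$ for even $n$. Compared with \cite[Prop.~3.7]{WC}, the factor $n^{-n}$ is replaced by a single exponential and the exponent of $\delta$ is halved. The natural candidate, a Hessenberg matrix, is not extremal. A chain of $2\times2$ diagonal blocks is worse by an exponential factor.

Second, we examine the supports which \cite{WC} constructs by reflection in a permutation. Prop.~\ref{reflect} shows that they give more than total support. For $\delta=1$, reflection reduces the worst case from exponential to polynomial.

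Third, Theorem~\ref{path} shows that the dual vector moves by at most $(n-1)|1/t-1/t'|$. For the assignment problem this removes the logarithm from Schmitzer's bound and attains the optimal order in $n$. The new bound also vanishes as $t'\to t$.

Section~\ref{s2} treats scaling vectors, and section~\ref{s3} treats the central path. Section~\ref{s4} compares the bounds. The inequality behind Theorem~\ref{main} is proved in the appendix.

\subsection{Notations}

Let $[N]=\{1,\dots,N\}$. For a vector $r$ and a matrix $X$, we write $r(I)$ and $X(D)$ for the sums of the entries indexed by $I$ and $D$. Positive vectors $r,s$ are \emph{scaling vectors} of a nonnegative matrix $A$ if $\diag(r)A\diag(s)$ is doubly stochastic. The indicator matrix of an index set $\Sigma$ is $\one_\Sigma$, and properties of $\one_\Sigma$ are also attributed to $\Sigma$.

For $0<\delta\le1$, put $\kappa=1/\delta$ and define $\rho>0$, $\Gamma$ and $\gamma$ by
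\begin{equation}\label{const}
\rho^2=\kappa(1+\rho),\qquad
\Gamma=\Gamma(\kappa)=1+2\rho=1+\kappa+\sqrt{\kappa^2+4\kappa},\qquad
\gamma=\tfrac12\log\Gamma .
\end{equation}

\section{Matrix balancing under total support}\label{s2}

A \emph{positive diagonal} of $A$ is a set of $n$ positive entries, one in each row and column. A nonzero matrix has \emph{total support} if each positive entry belongs to a positive diagonal. It is \emph{fully indecomposable} if it has no zero block $I\times J$ with $I,J$ nonempty and $|I|+|J|=n$. We use the following classical facts, from \cite{SK} and \cite[Section 4.2]{BR}.
\begin{itemize}
\item Scaling vectors exist if and only if $A$ has total support. If $A$ is fully indecomposable, they are unique up to $(r,s)\mapsto(\lambda r,s/\lambda)$.
\item Up to row and column permutations, the matrices with total support are the direct sums of fully indecomposable blocks. The blocks are the connected components of the bipartite graph of $A$.
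\item Every $(n-1)\times(n-1)$ submatrix of a fully indecomposable matrix has a positive diagonal.
\end{itemize}
The blocks are balanced independently, so it suffices to study fully indecomposable matrices.

\subsection{Extremal matrices}

Let $N=n-1$ and index rows and columns by $0,\dots,N$. Split $[N]$ into consecutive groups of sizes $w_1,\dots,w_q\in\{1,2\}$. Put $A_{ij}=1$ if $i=0$, if $j=0$, or if the group of $i$ strictly precedes the group of $j$. Put $A_{mm}=\delta$ for $m\in[N]$, and let all other entries vanish. For instance, two groups of size two give
\begin{equation}\label{ex}
A=\begin{pmatrix}
1&1&1&1&1\\ 1&\delta&0&1&1\\ 1&0&\delta&1&1\\ 1&0&0&\delta&0\\ 1&0&0&0&\delta
\end{pmatrix}.
\end{equation}

\begin{prop}\label{example}
If there are $q_1$ groups of size one and $q_2$ groups of size two, then $A$ is fully indecomposable and its scaling vectors satisfy
$r_0s_0=(1+\sqrt\kappa)^{-q_1}\Gamma^{-q_2}$.
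\end{prop}

\begin{proof}
Let $\rho_l=\sqrt\kappa$ if $w_l=1$, and $\rho_l=\rho$ if $w_l=2$. In both cases $\delta\rho_l^2+\rho_l=1+w_l\rho_l$. Put $P_0=1$, $P_l=(1+w_l\rho_l)P_{l-1}$, and
\[
r_0=1,\qquad s_0=1/P_q,\qquad r_m=\rho_lP_{l-1},\quad s_m=\rho_l/P_l\quad\text{for $m$ in group $l$}.
\]
By telescoping, $r_0$ and the $r_m$ of the first $l$ groups add up to $P_l$. Likewise, $s_0$ and the $s_m$ of the groups after the $l$-th add up to $1/P_l$. Hence row $0$ and column $0$ of $\diag(r)A\diag(s)$ have sum $1$. Each row and column in group $l$ has sum $(\delta\rho_l^2+\rho_l)P_{l-1}/P_l=1$. Thus $A$ has total support, and its graph is connected.
\end{proof}

When all groups are singletons, $A$ is a Hessenberg matrix with permuted columns. The case $n=2$ is, up to permutation, the example used in \cite[Section 2.4.2]{WC} to illustrate the growth of scaling vectors. Since $\Gamma>(1+\sqrt\kappa)^2$, one pair gives a smaller product than two singletons.

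\subsection{Cut inequalities}

We now show that no matrix is worse than the chain of pairs. Given positive numbers $r_0,\dots,r_N$ and $s_0,\dots,s_N$, define for $I\subset[N]$
\[
R(I)=r_0+r(I),\qquad S(I)=s_0+s([N]\setminus I).
\]
The starting point is the classical observation that a doubly stochastic matrix carries equal mass in both directions across a cut.

\begin{prop}\label{cuts}
Suppose that $0\le A_{ij}\le1$ for $0\le i,j\le N$, and that $A_{mm}\ge\delta$ for $m\in[N]$. Let $r,s$ be scaling vectors of $A$. Then $R(I)S(I)\ge1$ for every $I\subset[N]$, and
\begin{equation}\label{cut}
\delta r_ms_m\le R(I)\bigl(S(I)-s_m\bigr)\qquad\text{for all } I\subset[N],\ m\in[N]\setminus I.
\end{equation}
\end{prop}

\begin{proof}
Let $X=\diag(r)A\diag(s)$, so that $X_{ij}\le r_is_j$. The rows $I_0=\{0\}\cup I$ have total mass $|I|+1$, of which at most $|I|$ lies in the columns $I$. The remainder is at most $R(I)S(I)$, which proves the first claim.

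The column set $J=I\cup\{m\}$ has the same size as $I_0$. Taking complements in $\{0,\dots,N\}$, we get
\[
\delta r_ms_m\le X_{mm}\le X(I_0^c\times J)=X(I_0\times J^c)\le R(I)\bigl(S(I)-s_m\bigr).\qedhere
\]
\end{proof}

The next inequality is the main step. It involves no matrix, and its proof occupies the appendix.

\begin{prop}\label{key}
Positive numbers which satisfy \eqref{cut} also satisfy
\[
r_0s_0\ge\Gamma^{-N/2}\min_{I\subset[N]}R(I)S(I).
\]
\end{prop}

\subsection{The sharp bound}

\begin{theorem}\label{main}
Let $A$ be a fully indecomposable $n\times n$ matrix whose positive entries lie in $[\delta,1]$, and let $r,s$ be scaling vectors of $A$. Then, for all $i,j$,
\begin{equation}\label{bound}
\Gamma^{-(n-1)/2}\le r_is_j\le\kappa^2\,\Gamma^{(n-1)/2}.
\end{equation}
For every $\delta$ and every odd $n$, some such matrix attains the lower bound at a position where $A_{ij}=1$. For even $n$, the lower bound is attained within a factor $\sqrt2$.
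\end{theorem}

\begin{proof}
Fix $i,j$. The submatrix obtained by deleting row $i$ and column $j$ has a positive diagonal. After permuting rows and columns, we may assume that $(i,j)=(0,0)$ and $A_{mm}\ge\delta$ for $m\in[n-1]$. The lower bound follows from Props.~\ref{cuts} and~\ref{key}.

Every row and column of $A$ contains an entry of size at least $\delta$, and the balanced entries are at most $1$. Hence $r_i\min s\le\kappa$ and $s_j\min r\le\kappa$. Therefore $r_is_j\le\kappa^2/(\min r\min s)$, which gives the upper bound.

For odd $n$, use Prop.~\ref{example} with $q_1=0$. For even $n$, use $q_1=1$ and note that $\Gamma\le2\kappa+3\le2(1+\sqrt\kappa)^2$.
\end{proof}

If $A$ only has total support, we apply the theorem to each block. The lower bound then holds wherever $A_{ij}>0$. The case $\delta=1$ reads as follows.

\begin{cor}\label{zeroone}
Every positive entry of the doubly stochastic scaling of an $n\times n$ zero-one matrix with total support is at least $(2+\sqrt5)^{-(n-1)/2}$. Equality occurs for every odd $n$.
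\end{cor}

These balanced matrices are the maximum entropy points of the faces of the Birkhoff polytope. Their smallest positive entry can therefore decay like $(2.058\ldots)^{-n}$ and no faster. The Hessenberg face gives $2^{-(n-1)}$.

\subsection{Reflected supports}

In \cite[Prop.~2.3]{WC}, an index set $\Sigma''$ is completed to a set with total support by choosing a permutation $\sigma$ and taking
\begin{equation}\label{refl}
\Sigma=\{(i,\sigma(i)):i\in[n]\}\cup\Sigma''\cup\{(\sigma^{-1}(j),\sigma(i)):(i,j)\in\Sigma''\}.
\end{equation}
After the columns are permuted by $\sigma$, this set is symmetric and contains the main diagonal. For such supports, the base $\Gamma>2\kappa$ can be replaced by $\kappa$.

\begin{prop}\label{reflect}
In Theorem~\ref{main}, suppose that the support of $A$ has the form \eqref{refl}. Then $r_is_j\ge n^{-2}\kappa^{-(n-1)/2}$ for all $i,j$. This is sharp up to the factor $n^{-2}$.
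\end{prop}

\begin{proof}
Assume that $\sigma$ is the identity. By symmetry and uniqueness, $X^0=\diag(z)\one_\Sigma\diag(z)$ is doubly stochastic for some $z>0$. Its diagonal gives $z_i\le1$, and then its row sums give $z_i\ge1/n$.

Write $r_i=z_ip_i$ and $s_j=z_jq_j$, so that the balanced matrix is $X_{ij}=X^0_{ij}A_{ij}p_iq_j$. Reorder the rows and columns so that $p_1\le\dots\le p_n$ and $q_1\ge\dots\ge q_n$. For $1\le m<n$, the blocks $\{i\le m<j\}$ and $\{j\le m<i\}$ have equal positive mass in $X^0$, and equal mass in $X$. Hence $\delta p_{m+1}q_m\le p_mq_{m+1}$. Multiplying over $m$ gives $p_nq_1\le\kappa^{n-1}p_1q_n$. The sums of row $1$ and column $n$ give $p_1q_1\ge1$ and $p_nq_n\ge1$. Thus $1\le\kappa^{n-1}(p_1q_n)^2$, which proves the bound.

For sharpness, take the tridiagonal matrix with $\delta$ on the subdiagonal and $1$ on the other two diagonals. Its balanced form satisfies $X_{m,m+1}=X_{m+1,m}$, so $r_{m+1}/s_{m+1}=\kappa r_m/s_m$. Hence $(r_1s_n)^2=X_{11}X_{nn}\kappa^{-(n-1)}\le\kappa^{-(n-1)}$.
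\end{proof}

\section{Dual vectors along the central path}\label{s3}

Let $\Sigma$ have total support and let $c$ be a real cost on $\Sigma$. For $\nu=[\nu^{(1)};\nu^{(2)}]\in\mathbb R^{2n}$, write $(M^\top\nu)_{ij}=\nu^{(1)}_i+\nu^{(2)}_j$. A \emph{dual vector} $\nu(t)$ at $t>0$ is one for which
\begin{equation}\label{Xt}
X_{ij}=(\one_\Sigma)_{ij}\exp\bigl(-t(c_{ij}-(M^\top\nu(t))_{ij})\bigr)
\end{equation}
is doubly stochastic.

\subsection{Boundedness of the dual vector}

The error estimate \cite[Theorem 2]{WC} assumes a norm bound on the dual vector. On the central path, Theorem~\ref{main} determines the worst case of the maximum norm up to an additive term independent of $n$ and $t$.

\begin{prop}\label{dual}
Suppose that $0\le c\le C$ on $\Sigma$. For each $t>0$ there is a dual vector with
\[
\|\nu(t)\|_\infty\le C+\frac{n-1}{4t}\log\Gamma(e^{tC})
\le\frac{n+3}{4}\,C+\frac{n-1}{4t}\log(2+\sqrt5).
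\]
For odd $n$ there is one instance $(\Sigma,c)$ in which every dual vector, at every $t$, satisfies
$\|\nu(t)\|_\infty\ge\frac{n-1}{4t}\log\Gamma(e^{tC})$.
\end{prop}

\begin{proof}
Work on one fully indecomposable block, with $\kappa=e^{tC}$, $r=\exp(t\nu^{(1)})$ and $s=\exp(t\nu^{(2)})$. The proof of Theorem~\ref{main} bounds $\max r/\min r$ and $\max s/\min s$ by $\kappa\Gamma^{(n-1)/2}$. Together with \eqref{bound}, this places all the numbers $\log r_i$ and $-\log s_j$ in an interval of length $2\log\kappa+(n-1)\gamma$. Replacing $(r,s)$ by $(\lambda r,s/\lambda)$ centers this interval at $0$ and gives the first inequality. The second follows from $\Gamma(\kappa)\le(2+\sqrt5)\kappa$.

For the last claim, take the support of Prop.~\ref{example} with $q_1=0$. Let $c_{mm}=C$ for $m\ge1$, and let $c=0$ elsewhere. Then $t(\nu^{(1)}_0+\nu^{(2)}_0)=-\frac{n-1}2\log\Gamma(e^{tC})$.
\end{proof}

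\subsection{Similarity of dual vectors}

The size of $\nu(t)$ depends on the cost, but its variation in $t$ has a bound which does not. We differentiate along the path, as is done in \cite{Delalande} for semi-discrete transport. The derivative turns out to satisfy an analogue of the first inequality of Prop.~\ref{cuts}.

\begin{prop}\label{deriv}
Let $X$ be doubly stochastic and fully indecomposable, and let $r,s>0$. Suppose that all row and column sums of $K_{ij}=X_{ij}\log(X_{ij}/(r_is_j))$ vanish, where $0\log0=0$. Then $|\log(r_is_j)|\le n-1$ for all $i,j$.
\end{prop}

\begin{proof}
First, let $I,J$ be nonempty sets such that $r_is_j>1$ on $U=I^c\times J^c$. We claim that
\begin{equation}\label{dcut}
r(I)s(J)\ge1.
\end{equation}
Let $D=I\times J$ and $F=X(D)$. The row and column sums give $K(D)=K(U)$ and $F-X(U)=|I|+|J|-n$. Moreover,
\[
K(U)\le\sum_{U}X_{ij}\log X_{ij}\le0,
\]
and the first inequality is strict if $X(U)>0$. If $F=0$, then $K(U)=0$, so $X(U)=0$ and $|I|+|J|=n$. This contradicts full indecomposability. Thus $F>0$, and the log-sum inequality gives
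\[
F\log\frac{F}{r(I)s(J)}\le K(D)\le\sum_UX_{ij}\log X_{ij}.
\]
It remains to bound the last sum by $F\log F$. This is clear if $F\ge1$. If $F<1$, then $X(U)$ equals $F$ plus a nonnegative integer. The convex function $\sum x_e\log x_e$ on $\{x\in[0,1]^U:\sum x_e=X(U)\}$ is maximal at a vertex. At a vertex, one coordinate equals $F$ and the others are $0$ or $1$. This proves \eqref{dcut}.

Second, fix $i_0,j_0$. For $h\in\mathbb R$, put
\[
I(h)=\{i_0\}\cup\{i:r_i\le e^h\},\qquad J(h)=\{j_0\}\cup\{j:s_j\le e^{-h}\},
\]
and let $P=e^{-h}r(I(h))$ and $Q=e^hs(J(h))$. By \eqref{dcut}, $PQ\ge1$. On intervals where the two sets are constant, the function $\psi(h)=\arsinh((Q-P)/2)-h$ satisfies
\[
\psi'=\frac{P+Q}{\sqrt{4+(Q-P)^2}}-1\ge0.
\]
As $h$ increases, $n-1$ rows enter $I(h)$ and $n-1$ columns leave $J(h)$. Each of these events lowers $Q-P$ by $1$, and so lowers $\psi$ by at most $1/2$. Since $\psi(-\infty)=-\log r_{i_0}$ and $\psi(+\infty)=\log s_{j_0}$, we obtain $\log(r_{i_0}s_{j_0})\ge-(n-1)$.

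Finally, row $i$ of $K$ gives $\sum_jX_{ij}\log(r_is_j)\le0$, so $r_i\min s\le1$. Likewise $s_j\min r\le1$. Hence $r_is_j\le1/(\min r\min s)\le e^{n-1}$.
\end{proof}

\begin{theorem}\label{path}
Let $\Sigma$ be fully indecomposable and let $c$ be any real cost on $\Sigma$. For all $t,t'>0$,
\[
\|M^\top\nu(t)-M^\top\nu(t')\|_\infty\le(n-1)\Bigl|\frac1t-\frac1{t'}\Bigr|,
\]
where the maximum is over all $n^2$ entries. The constant $n-1$ cannot be replaced by one smaller than $(n-1)\log2$, or, for odd $n$, smaller than $\frac{n-1}2\log(2+\sqrt5)$.
\end{theorem}

\begin{proof}
Put $\tau=1/t$ and normalize $\nu^{(2)}_n=0$. The Jacobian of the row and column sums of \eqref{Xt} with respect to $\nu$ is the symmetric matrix of the form $t\sum X_{ij}(u_i+v_j)^2$. Since $\Sigma$ is connected, this form is positive definite on $\{v_n=0\}$. By the implicit function theorem, $\nu$ is smooth in $\tau$.

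Let $r=\exp(d\nu^{(1)}/d\tau)$ and $s=\exp(d\nu^{(2)}/d\tau)$. Differentiating \eqref{Xt} gives
\[
\tau\,\frac{dX_{ij}}{d\tau}=-X_{ij}\log\frac{X_{ij}}{r_is_j}.
\]
The left side has zero row and column sums. Prop.~\ref{deriv} gives $\|M^\top d\nu/d\tau\|_\infty\le n-1$, and we integrate in $\tau$.

For the lower bounds, take $c=0$ on the supports of Prop.~\ref{example}. Then $(M^\top\nu)_{00}=-\tau\bigl(q_1\log2+q_2\log(2+\sqrt5)\bigr)$.
\end{proof}

\begin{rem}[Warm starts]
Suppose that $t$ is increased to $\eta t$ and $\nu(t)$ is used as the initial vector, as in \cite[Section 3.4]{WC}. By Theorem~\ref{path}, each positive entry of the initial matrix is within a factor $e^{(\eta-1)(n-1)}$ of its balanced value, for every $t$ and $c$. Letting $t'\to\infty$ in the theorem also gives the rate $(n-1)/t$ for the convergence of the dual path, which was studied asymptotically in~\cite{CSM}.
\end{rem}

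\section{Comparison of the bounds}\label{s4}

Table~\ref{tab} evaluates the closed formulas above for $n=51$. The second row is both a guarantee and the value of an explicit matrix. At this size, a balanced zero-one matrix can already have a positive entry close to $2\times10^{-16}$. On a reflected support, all its positive entries exceed $3\times10^{-4}$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
& $\delta=1$ & $\delta=10^{-2}$\\ \hline
Uniform bound from \cite[Prop.~3.7]{WC} & 87.5 & 187.5\\
Exact worst case, Theorem~\ref{main} & 15.7 & 57.7\\
Hessenberg matrix, Prop.~\ref{example} & 15.1 & 52.1\\
Bound for reflected supports, Prop.~\ref{reflect} & 3.4 & 53.4\\ \hline
\end{tabular}
\caption{Values of $-\log_{10}(r_is_j)$ for $n=51$.}\label{tab}
\end{table}

\subsection{Conclusion}

Under total support, the worst scaling vectors grow at the rate $\sqrt\Gamma$ per row, and the chain of pairs \eqref{ex} attains this rate. Along the central path, the dual vector moves at speed at most $n-1$ in $1/t$. Two constants remain undetermined. For even $n$, Theorem~\ref{main} leaves a gap of at most a factor $\sqrt2$. In Theorem~\ref{path}, we do not know whether the zero cost is the worst case, which would lower the constant to $\frac{n-1}2\log(2+\sqrt5)\approx0.722\,(n-1)$.

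\appendix
\section{Appendix: proof of Proposition~\ref{key}}

We sort the indices by $r_m/s_m$ and follow the ratio $R/S$ along the initial segments. A single index can increase this ratio by more than $\Gamma$. We show that the indices form blocks in which the geometric mean of the increases is at most $\Gamma$.

\subsection{Levels and normalization}

From \eqref{const}, we have $\sinh\gamma=\rho e^{-\gamma}$, $\cosh\gamma=(1+\rho)e^{-\gamma}$ and $e^\gamma>2$. Since $\kappa\ge1$, we also have $(1+\rho)^3-\Gamma^2=\rho(\rho^2-\rho-1)\ge0$. This is equivalent to
\[
\mu:=\sinh\gamma\cosh\gamma\ge\sqrt\kappa .
\]
Let $f(h)$ be the positive root of $\delta f^2+e^{-h}f=1$. Then $f$ is increasing, and
\begin{equation}\label{f}
f<\sqrt\kappa\le\mu,\qquad f(\gamma)=\sinh\gamma,\qquad f(h)<\sinh h\quad\text{for }h>\gamma.
\end{equation}
The last two statements hold because $\delta\sinh^2h+e^{-h}\sinh h$ increases for $h>0$ and equals $1$ at $h=\gamma$.

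For $m\in[N]$, write $r_m=a_me^{h_m}$ and $s_m=a_me^{-h_m}$. Relabel the indices so that $h_1\le\dots\le h_N$. For $0\le k\le N$, put $R_k=R([k])$, $S_k=S([k])$ and
\[
v_k=\tfrac12\log(R_k/S_k),\qquad
b_k(h)=\tfrac12(S_ke^h-R_ke^{-h})=\sqrt{R_kS_k}\,\sinh(h-v_k).
\]
The sequence $v_k$ is strictly increasing, and
\begin{equation}\label{b}
b_{m-1}(h)-b_m(h)=a_m\cosh(h-h_m).
\end{equation}
Call an index $m$ \emph{rising} if $h_m>v_m$, \emph{falling} if $h_m<v_{m-1}$, and a \emph{summit} if $v_{m-1}\le h_m\le v_m$. At a summit, define the \emph{shares}
\[
\lambda=b_{m-1}(h_m)/a_m,\qquad\lambda'=-b_m(h_m)/a_m .
\]
They are nonnegative, and $\lambda+\lambda'=1$ by \eqref{b}.

We use two operations which preserve \eqref{cut}. The \emph{mirror image} exchanges $r$ with $s$ and reverses the order of $[N]$. It exchanges rising with falling, and $\lambda$ with $\lambda'$.

\emph{Normalization at $k$} absorbs the first $k$ indices into $r_0$, divides $r$ by $R_k$ and $s$ by $S_k$, and renumbers $k+1,k+2,\dots$ as $1,2,\dots$. It shifts all remaining $h_m$ and $v_m$ by the same constant, and leaves the types and the shares unchanged. After normalization, \eqref{cut} with $I=\emptyset$ reads $\delta a_m^2+e^{-h_m}a_m\le1$. Thus
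\begin{equation}\label{norm}
v_0=0,\qquad b_0(h)=\sinh h,\qquad a_m\le f(h_m)\quad\text{for all }m\ge1.
\end{equation}

\subsection{One index and two indices}

\begin{lem}\label{summit}
If $m$ is a summit, then $v_m-v_{m-1}\le\gamma$.
\end{lem}

\begin{proof}
Let $\alpha=r_m/R_{m-1}$ and $\beta=s_m/S_m$. By \eqref{cut}, $\alpha\beta\le\kappa$. The condition $h_m\le v_m$ means $\alpha/(1+\alpha)\le\beta$. Hence $\alpha^2\le\kappa(1+\alpha)$, so $\alpha\le\rho$. Symmetrically, $\beta\le\rho$. From $(\rho-\alpha)(\rho-\beta)\ge0$ we get $\alpha+\beta\le\rho+\kappa/\rho$. Therefore
\[
e^{2(v_m-v_{m-1})}=(1+\alpha)(1+\beta)\le1+\rho+\kappa/\rho+\kappa=1+2\rho.\qedhere
\]
\end{proof}

\begin{lem}\label{pair}
Assume \eqref{norm}. If $\gamma\le h_m\le H$, then
\begin{equation}\label{conv}
a_m\cosh(H-h_m)\le\max\{\sinh\gamma\cosh(H-\gamma),\,f(H)\}.
\end{equation}
For $H=2\gamma$, the right side equals $\mu$. Consequently, $\gamma\le h_1\le h_2\le2\gamma$ implies $v_2\le2\gamma$.
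\end{lem}

\begin{proof}
The quantity $y=f(h)e^h$ increases with $h$, and $f(h)e^{-h}=1/(1+\delta y)$. Thus
\[
f(h)\cosh(H-h)=\frac12\Bigl(e^{-H}y+\frac{e^H}{1+\delta y}\Bigr)
\]
is convex in $y$. Its maximum over $\gamma\le h\le H$ is attained at an endpoint, which proves \eqref{conv}. The value at $H=2\gamma$ follows from \eqref{f}. For the last claim, \eqref{b} gives $b_2(2\gamma)\ge\sinh2\gamma-2\mu=0$.
\end{proof}

\subsection{The ascent to a summit}

\begin{lem}\label{ascent}
Assume \eqref{norm}. Let $1,\dots,k$ be rising, and let $k+1$ be a summit with shares $\lambda,\lambda'$. Suppose that $v_1>\gamma$ if $k\ge1$, and that $v_2>2\gamma$ if $k\ge2$. Put $L=h_{k+1}$ and $E=L-k\gamma$.
\begin{itemize}
\item[(a)] If $k=0$, then $\sinh E\le\lambda\sinh\gamma$.
\item[(b)] If $k=1$, then $v_2\le2\gamma$ and $\sinh E\le2\lambda\sinh(\gamma/2)$.
\item[(c)] If $k\ge2$, then $E\le\lambda\tanh\gamma$.
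\end{itemize}
\end{lem}

\begin{proof}
In all cases, $b_k(L)=\lambda a_{k+1}\le\lambda f(L)\le\lambda\mu$.

(a) We have $\sinh L\le\lambda f(L)$. By \eqref{f}, $L\le\gamma$, and then $f(L)\le\sinh\gamma$.

(b) Here $\gamma<v_1<h_1\le L$. By \eqref{b} and \eqref{conv} with $H=L$,
\begin{equation}\label{two}
\lambda f(L)\ge b_1(L)\ge\min\{\cosh\gamma\sinh E,\ \sinh L-f(L)\}.
\end{equation}
Since $f(L)\le\mu$, either $\sinh E\le\sinh\gamma$ or $\sinh L\le\sinh2\gamma$. In both cases $L\le2\gamma$. Hence $0<E\le\gamma$, and Lemma~\ref{pair} gives $v_2\le2\gamma$.

Put $Q=\coth\gamma=1+1/\rho\le2$ and $\vartheta=\rho/(2+3\rho)\le1/3$. The function $1/f(h)=e^{-h}/2+\sqrt{e^{-2h}/4+\delta}$ is convex in $e^{-h}$. Its tangent at $h=\gamma$ gives
\[
\frac{\sinh\gamma}{f(L)}\ge1-\vartheta(1-e^{-E}).
\]
We apply this to both terms of \eqref{two}. Since $1-e^{-E}\le1-e^{-\gamma}\le\tanh\gamma$, the first term satisfies
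\[
\frac{\cosh\gamma\sinh E}{f(L)}\ge Q\bigl(1-\vartheta(1-e^{-E})\bigr)\sinh E\ge(Q-\vartheta)\sinh E.
\]
The second term satisfies
\begin{align*}
\frac{\sinh L}{f(L)}-1
&\ge(\cosh E+Q\sinh E)(1-\vartheta+\vartheta e^{-E})-1\\
&=(Q-\vartheta)\sinh E+(1-e^{-E})\sinh E\,\Bigl(\frac{1-\vartheta}{1+e^{-E}}-\vartheta(Q-1)\Bigr).
\end{align*}
The last bracket is nonnegative, because $(1-\vartheta)/2\ge1/3\ge\vartheta(Q-1)$. Thus $\lambda\ge(Q-\vartheta)\sinh E$.

It remains to check that $2(Q-\vartheta)\sinh(\gamma/2)\ge1$. With $x=e^{\gamma/2}$, we have $Q=(x^4+1)/(x^4-1)$ and $\vartheta=(x^4-1)/(3x^4+1)$. Hence
\[
2(Q-\vartheta)\sinh\frac\gamma2=\frac{2x^3(x^4+3)}{(x^2+1)(3x^4+1)}
=1+\frac{(x-1)^2(2x^5+x^4-4x^2-2x-1)}{(x^2+1)(3x^4+1)}.
\]
Since $x^2>2$, we have $2x^5>4x^2$ and $x^4>2x^2>2x+1$. This proves (b).

(c) We have $h_1>\gamma$ and $v_2>2\gamma$, so Lemma~\ref{pair} gives $h_2>2\gamma$. For $h\ge0$, define the continuous function
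\[
w(h)=\cosh h-\sum_{m\le k,\ h_m\le h}a_m\sinh(h-h_m).
\]
Its right derivative is $w'(h)=b_l(h)$, where $l$ is the number of terms in the sum. This is nonnegative, since $h\ge h_l>v_l$ when $l\ge1$. So $w$ is nondecreasing. Away from the points $h_m$ we have $w''=w$, and index $m$ lowers $w'$ by $a_m$ at $h_m$. Therefore
\begin{equation}\label{int}
b_k(L)=B+\int_{2\gamma}^Lw(h)\,dh,\qquad B:=w'(2\gamma)-\sum_{m\le k,\ h_m>2\gamma}a_m .
\end{equation}
We claim that $B\ge(2-k)\mu$ and $w(2\gamma)\ge\cosh^2\gamma$. If $h_1>2\gamma$, this follows from $w'(2\gamma)=2\mu$, $w(2\gamma)=\cosh2\gamma$ and $a_m\le\mu$. If $h_1\le2\gamma$, then Lemma~\ref{pair} gives $a_1\cosh(2\gamma-h_1)\le\mu$. In this case $w'(2\gamma)\ge\mu$, the sum in $B$ has $k-1$ terms, and
\[
w(2\gamma)\ge\cosh2\gamma-\mu\tanh(2\gamma-h_1)\ge\cosh2\gamma-\mu\tanh\gamma=\cosh^2\gamma.
\]
This proves the claim. Now \eqref{int} gives $\lambda\mu\ge(2-k)\mu+(L-2\gamma)\cosh^2\gamma$, that is,
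\[
L\le2\gamma+(k-2+\lambda)\tanh\gamma\le k\gamma+\lambda\tanh\gamma.\qedhere
\]
\end{proof}

\subsection{Blocks}

A \emph{block} is a sequence of consecutive indices consisting of some rising indices, one summit, and some falling indices, in this order. Either run may be empty.

\begin{lem}\label{block}
If $p+1,\dots,q$ is a block, then $v_q-v_p\le(q-p)\gamma$.
\end{lem}

\begin{proof}
We use induction on the length. If the first index is rising and $v_{p+1}-v_p\le\gamma$, we remove it and apply the induction hypothesis. If the first two indices are rising and $v_{p+2}-v_p\le2\gamma$, we remove both. Falling indices at the other end are treated in the same way.

Suppose that no removal is possible, and let the block have $k$ rising and $k'$ falling indices. Lemma~\ref{ascent} applies after normalization at $p$, and it also applies to the mirror image. If $m$ is the summit, the two quantities it bounds are
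\[
E=h_m-v_p-k\gamma,\qquad E'=v_q-h_m-k'\gamma,
\]
with shares $\lambda$ and $\lambda'=1-\lambda$ respectively. We must show that $E+E'\le\gamma$. By symmetry, assume $k\ge k'$.

For $k=k'=0$ this is Lemma~\ref{summit}. For $k=1$ and $k'=0$ it is the first statement of Lemma~\ref{ascent}(b). For $k=k'=1$, part (b) and the concavity of $\arsinh$ on $[0,\infty)$ give
\[
E+E'\le\arsinh\bigl(2\lambda\sinh\tfrac\gamma2\bigr)+\arsinh\bigl(2\lambda'\sinh\tfrac\gamma2\bigr)\le\gamma.
\]

Finally, let $k\ge2$, so that $E\le\lambda\tanh\gamma$. If $k'\ge2$, then $E+E'\le\tanh\gamma\le\gamma$. If $k'\le1$, then (a), (b) and $2\sinh(\gamma/2)\le\sinh\gamma$ give $E'\le\arsinh(\lambda'\sinh\gamma)$. This concave function of $\lambda'$ lies below its tangent at $\lambda'=1$. Hence $E'\le\gamma-\lambda\tanh\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
A rising index $m$ cannot be followed by a falling one, because $h_{m+1}\ge h_m>v_m$. Hence $[N]$ consists of an initial run $1,\dots,p$ of falling indices, a sequence of blocks covering $p+1,\dots,q$, and a final run $q+1,\dots,N$ of rising indices. Any of these three parts may be empty. By Lemma~\ref{block},
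\[
R_pS_q=\sqrt{R_pS_p}\,\sqrt{R_qS_q}\;e^{-(v_q-v_p)}\ge e^{-(q-p)\gamma}\min_IR(I)S(I).
\]
For a rising index, $s_m/S_m<r_m/R_m<1$, so $S_{m-1}<2S_m<e^\gamma S_m$. Thus $s_0=S_N\ge e^{-(N-q)\gamma}S_q$. The mirror image gives $r_0\ge e^{-p\gamma}R_p$. Combining the three estimates, we obtain $r_0s_0\ge e^{-N\gamma}\min_IR(I)S(I)$.
\end{proof}

\end{document}
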